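# Four Batches Suffice and One Does Not: Separated Principal Eigenvalues from Batch Covariances of Sub-Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Online PCA methods read the data through the covariance matrices of successive batches. They are usually judged against offline PCA, which pools all $m$ samples into one such matrix. We ask how many batch covariances are needed to estimate the population solution at the rate $m^{-1/2}$ in high dimension. The data are sub-Gaussian with arbitrarily dependent coordinates, and the spectrum of the covariance $\Sigma$ lies in known intervals that separate the leading eigenvalues from the rest.

One matrix is not enough. In dimension $C\sqrt m\le n\le m$, every function of the pooled covariance has worst-case error of order at least $n/m$ for the top eigenvalue. Four matrices are enough when $m\ge Cr\log^2m$, where $r=\max\{1,\operatorname{tr}\Sigma^2\}$. Five are enough when $m\ge Cr$, a condition that is necessary up to the constant even with the raw data. The upper bounds also hold for each entry of $f(\Sigma)$, for any $f$ analytic near the given intervals.

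The estimator is a polynomial in the batch covariances, with coefficients obtained by inverting Tutte's matrix of chromatic joins. For this method four is the threshold: with three batches, no fixed polynomial is asymptotically unbiased for the fifth spectral moment in proportional dimension. Whether other estimators can succeed with two or three batches is left open.

## 1 Introduction

Principal component analysis (PCA) describes a centered random vector $a\in\mathbb R^n$ through the leading eigenpairs of $\Sigma=\mathbb E[aa^\top]$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues, let $u_1,\dots,u_n$ be orthonormal eigenvectors, and put $U_p=[u_1,\dots,u_p]$. Zhou, Liu and Xu [22] base their treatment of online PCA on the symmetric low-rank product (SLRP) model

$$\min_{X\in\mathbb R^{n\times p}}\ \tfrac12\|XX^\top-\Sigma\|_{\rm F}^2. \tag{1.1}$$

If $\lambda_p>\lambda_{p+1}$, all minimizers have the same product $M_*=\sum_{i\le p}\lambda_iu_iu_i^\top$. This matrix records both the principal directions and the variance they explain. It has to be estimated from samples.

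[A1] (i.i.d.) *The samples $a^{(1)},\dots,a^{(m)}$ are independent copies of $a$.*

The offline approach replaces $\Sigma$ in (1.1) by $\Sigma_m=m^{-1}\sum_ia^{(i)}a^{(i)\top}$. The stochastic Gauss–Newton method of [22] uses a sequence of batch covariances instead, as does the mini-batch form of Oja's iteration [16]. We take this as the model of observation.

[A2] (batches) *We have $m=Kh$, and the estimator sees only the matrices*

$$W_k=\frac1h\sum_{i=(k-1)h+1}^{kh}a^{(i)}a^{(i)\top},\qquad k=1,\dots,K.$$

Offline PCA is the case $K=1$. It is the customary benchmark for online methods [11, 12], whose theory now also includes inference for the estimated subspace [20]. For Gaussian data the benchmark is justified, since $\Sigma_m$ is a sufficient statistic. But [22] assumes only sub-Gaussian tails, and then pooling may destroy information. How many batches must be kept apart to estimate the trace and the entries of $M_*$ at the rate $m^{-1/2}$?

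The obstacle is bias. The top eigenvalue of $\Sigma_m$ can overshoot by an amount of order $n/m$ [17], which dominates once $n\gg\sqrt m$. Corrections are known for Gaussian data [14] and for linear images of independent variables [1]. They depend on the model, and the limiting spectrum already changes for elliptical data [7].

Distribution-free corrections rely on independence between the factors of a matrix product. Yata and Aoshima [21] use cross products between two halves of the sample. Kong and Valiant [15] estimate spectral moments from cycles of distinct samples. Koltchinskii and Li [13] evaluate a Taylor expansion on independent blocks. With $K$ blocks, their error bound contains the term $(n/m)^{K/2}$, which gives the parametric rate for $n\le m^{1-1/K}$. Chang and Kuchibhotla [5] reach $n\log^2m=o(m)$ for precision matrix and regression functionals. They need only four moments, but use U-statistics of order $\log m$ in the individual samples. In these constructions, the number of independent pieces grows with the order of the bias removed.

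### 1.1 Contributions

We show that a fixed number of pieces removes the bias to all orders. The upper bounds assume sub-Gaussian data and a known enclosure of the spectrum, stated as [A3] and [A4] below. Write $r=\max\{1,\operatorname{tr}\Sigma^2\}$.

| Batches | Result |
|---|---|
| $K=1$ | Every estimator of $\lambda_1$ has worst-case error at least $n/(4m)$ when $C\sqrt m\le n\le m$ (Theorem 3.7). |
| $K\le3$ | No fixed polynomial in the $W_k$ is asymptotically unbiased for $n^{-1}\operatorname{tr}\Sigma^5$ when $n\asymp m$ (Theorem 3.8). |
| $K=4$ | The rate $m^{-1/2}$ is attained when $m\ge Cr\log^2m$ (Theorem 3.1). |
| fixed $K\ge5$ | The rate $m^{-1/2}$ is attained when $m\ge Cr$ (Theorem 3.1). |

The upper bounds cover the sum of a bounded number of separated eigenvalues, and each entry of $f(\Sigma)$ for analytic $f$. Examples of $f(\Sigma)$ are $M_*$, the principal projector and a well-conditioned precision matrix. The estimator has the same first-order term as the plug-in estimator has in fixed dimension, and its remainder is of order $\sqrt r/m$. The dimension enters only through $r$.

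For $K=2,3$ we do not prove a lower bound against arbitrary estimators. Our results concern statistical information: the method stores $K$ matrices of order $n$, and its constants are very large.

### 1.2 Notations

We write $[K]=\{1,\dots,K\}$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$, and $\|Z\|_{L^\ell}=(\mathbb E|Z|^\ell)^{1/\ell}$. A partition $\pi$ has $|\pi|$ blocks, and $\pi\vee\pi'$ is the finest partition coarser than both $\pi$ and $\pi'$. A partition of $[d]$ is *noncrossing* if there are no $i_1<i_2<i_3<i_4$ with $i_1,i_3$ in one block and $i_2,i_4$ in another. These partitions form the set $NC(d)$, and $\hat0$ is the partition into singletons.

### 1.3 Organization

Section 2 constructs the estimator. Section 3 gives the upper and lower bounds, and Section 4 lists open questions. Two lemmas are proved in the appendices.

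## 2 Algorithm

### 2.1 Weights on words of batches

A product $W_{k_1}\cdots W_{k_d}$ is unbiased for $\Sigma^d$ when the labels are distinct. For $d>K$ some label must repeat. In high dimension, however, only noncrossing patterns of repetition contribute at leading order. This principle comes from free probability; see [2] for a nonasymptotic form. We therefore look for signed weights on words that cancel every noncrossing pattern.

For $\pi\in NC(d)$ and $k\in[K]^d$, let $\chi_\pi(k)=1$ if $k$ is constant on each block of $\pi$, and let $\chi_\pi(k)=0$ otherwise. These functions have the Gram matrix

$$G_d(\pi,\pi')=\langle\chi_\pi,\chi_{\pi'}\rangle=K^{|\pi\vee\pi'|}. \tag{2.1}$$

This is Tutte's matrix of chromatic joins [19]. It is known to be invertible for every $d$ when $K\ge4$, and its inverse gives the integration formula for quantum permutation groups [3]. Lemma 3.5 includes the quantitative form of invertibility that we need.

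Set $c_0=1$. For $d\ge1$, let $c_d$ be the unique function in $\mathcal V_d=\operatorname{span}\{\chi_\pi:\pi\in NC(d)\}$ such that

$$\langle c_d,\chi_\pi\rangle=\begin{cases}1,&\pi=\hat0,\\0,&\pi\in NC(d)\setminus\{\hat0\}.\end{cases} \tag{2.2}$$

For $d\le3$, this is the uniform distribution on words with distinct letters. For $d>K$, it takes both signs.

### 2.2 The batch polynomial estimator

To estimate $f(\Sigma)$, we approximate $f$ by a polynomial $q$, specified in (3.1), and estimate each power with these weights.

> **Algorithm 1.** Batch polynomial estimator
>
> **Input:** the samples; $K\ge4$; a polynomial $q(z)=\sum_{l=0}^dq_lz^l$.
>
> 1. Accumulate $W_1,\dots,W_K$ in one pass.
> 2. For $l=1,\dots,d$, solve (2.2) for $c_l$ and set $S_l=\sum_{k\in[K]^l}c_l(k)\,W_{k_1}\cdots W_{k_l}$.
>
> **Output:** $\hat F=q_0I_n+\sum_{l=1}^dq_lS_l$.

The linear systems have order at most $4^d$, and $O(K^d)$ matrix products are needed. We will have $d=O(\log m)$, so the cost is polynomial in $m$ and $n$, with an exponent depending on $K$, $f$ and the spectral enclosure. The matrix $\hat F$ serves to estimate scalar features and need not have low rank.

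## 3 Theory of algorithm

### 3.1 Preliminaries

We use the sub-Gaussian condition in its usual form relative to the covariance.

[A3] (sub-Gaussian distribution) *There is $\kappa\ge1$ such that $\|v^\top a\|_{L^\ell}\le\kappa\sqrt\ell\,(v^\top\Sigma v)^{1/2}$ for all $v\in\mathbb R^n$ and $\ell\ge2$.*

[A4] (spectral enclosure) *The spectrum of $\Sigma$ lies in a known set $\mathcal S\subset[0,\infty)$ that is a finite union of disjoint compact intervals. The function $f$ is real analytic on a neighbourhood of $\mathcal S$.*

In Sections 3.1 and 3.2, constants $C,C_1$ depend only on $K,\kappa,\mathcal S$ and $f$.

Let $D\subset\mathbb C$ be the closed $\rho$-neighbourhood of $\mathcal S$. Choose $\rho>0$ so small that the neighbourhoods of the intervals are disjoint, $f$ is holomorphic near $D$, and $0\notin D$ unless $0\in\mathcal S$.

The Bernstein–Walsh theorem [18, Theorem 6.3.1] concerns a function holomorphic near a compact set with connected complement. It states that polynomials of degree $d$ approximate the function uniformly on that set, with error decaying geometrically in $d$. Apply it on $D$ to $(f(z)-f(0)-f'(0)z)/z^2$, or to $f(z)/z^2$ if $0\notin\mathcal S$. This gives a polynomial $q$ with

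$$d:=\deg q\le C\log m,\qquad |q(z)-f(z)|\le m^{-3}|z|^2\quad(z\in D). \tag{3.1}$$

By symmetry under conjugation, we may take its coefficients real. Algorithm 1 is run with this $q$.

Write $R=R(z)=(zI_n-\Sigma)^{-1}$. The derivative of $f$ at $\Sigma$ in the direction $\Sigma_m-\Sigma$ is

$$\mathcal L=\frac1{2\pi\mathrm i}\oint_{\partial D}f(z)\,R(\Sigma_m-\Sigma)R\,dz.$$

It is an average of $m$ independent centered matrices.

Finally, put $\xi=(\Sigma^+)^{1/2}a$, where $\Sigma^+$ is the pseudoinverse. Then $a=\Sigma^{1/2}\xi$ almost surely, and $\Pi:=\mathbb E[\xi\xi^\top]\preceq I_n$. Let $E_k$ be the average of $\xi\xi^\top-\Pi$ over batch $k$, so that

$$\Delta_k:=W_k-\Sigma=\Sigma^{1/2}E_k\Sigma^{1/2}.$$

For a complex vector $z$, a complex matrix $B$ and an independent copy $\xi'$,

$$\|z^\top\xi\|_{L^\ell}\le\kappa\sqrt\ell\,|z|,\qquad\big\||B\xi|\big\|_{L^\ell}\le\kappa\sqrt\ell\,\|B\|_{\rm F},\qquad\|\xi^\top B\xi'\|_{L^\ell}\le\kappa^2\ell\,\|B\|_{\rm F}. \tag{3.2}$$

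The first two bounds follow from [A3] and the triangle inequality in $L^{\ell/2}$, applied to sums of squares. The third follows by conditioning on $\xi'$.

### 3.2 Main results on four or more batches

**Theorem 3.1.** *Assume [A1]–[A4] and $K\ge4$. There is a constant $C$ such that, if*

$$m\ge Cr\log^2m\quad(K=4),\qquad m\ge Cr\quad(K\ge5), \tag{3.3}$$

*then the output of Algorithm 1 has the following properties.*

*(a) For all deterministic unit vectors $v,w$,*

$$\big\|v^\top(\hat F-f(\Sigma)-\mathcal L)w\big\|_{L^2}\le\frac{C\sqrt r}{m},\qquad\|v^\top\mathcal Lw\|_{L^2}\le\frac C{\sqrt m}.$$

*(b) Divide the intervals of $\mathcal S$ into two groups $\mathcal S_0$ and $\mathcal S_1$. Suppose that $f=0$ near $\mathcal S_0$, and that at most $p$ eigenvalues lie in $\mathcal S_1$, where $p\ge1$. Then*

$$\big\|\operatorname{tr}(\hat F-f(\Sigma)-\mathcal L)\big\|_{L^2}\le\frac{C\sqrt{pr}}m.$$

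**Corollary 3.2** (SLRP solution). *Assume [A1]–[A3], $K\ge4$ and (3.3). Suppose that $\lambda_{p+1}\le\mu_0<\mu_1\le\lambda_p\le\lambda_1\le\mu_2$ for known $\mu_0,\mu_1,\mu_2$. Take $f=0$ near $[0,\mu_0]$ and $f(z)=z$ near $[\mu_1,\mu_2]$. Then each entry of $\hat F-M_*$ has $L^2$ norm at most $C/\sqrt m$, and*

$$\big\|\operatorname{tr}\hat F-\operatorname{tr}(U_p^\top\Sigma_mU_p)\big\|_{L^2}\le\frac{C\sqrt{pr}}m,\qquad\Big\|\operatorname{tr}\hat F-\sum_{i\le p}\lambda_i\Big\|_{L^2}\le\frac{Cp}{\sqrt m}.$$

Thus, for fixed $p$ and $r=o(m)$, five batches reproduce up to $o(m^{-1/2})$ the estimate of an oracle that knows the principal subspace. Ties among the top $p$ eigenvalues are allowed. A tie at the cutoff, as considered in [22], is covered by increasing $p$ to the end of the tie. An eigenvalue that is alone in its interval is estimated by taking $f(z)=z$ near that interval only.

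**Remark 3.3** (The condition $m\ge Cr$ is necessary). This follows from a standard second-moment computation; see [4]. Let $a\sim\mathcal N(0,\frac12(I_n+\theta uu^\top))$, with $u$ uniform on the sphere and $\theta\in\{\frac14,\frac12\}$. The $\chi^2$ divergence of the whole sample from the case $\theta=0$ is

$$\mathbb E\big(1-\theta^2\langle u,u'\rangle^2\big)^{-m/2}-1\le\mathbb Ee^{m\langle u,u'\rangle^2/4}-1\le\Big(1-\frac m{2n}\Big)^{-1/2}-1,$$

where $u'$ is an independent copy of $u$. For $n=50m$, the two values of $\theta$ therefore give laws within total variation $0.1$. Here $r\le13m+1$, yet every estimator of $\lambda_1\in\{\frac58,\frac34\}$ errs by at least $\frac1{16}$ with probability at least $\frac25$ for one of these distributions.

**Remark 3.4** (Confidence intervals). Take six batches, fixed $p$ and $r=o(m)$. Let $\vartheta$ be a scalar target in Theorem 3.1, and let $\hat\vartheta_{-k}$ be its estimate from the five batches other than $k$. By the theorem,

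$$J_k:=\sum_{l=1}^6\hat\vartheta_{-l}-5\hat\vartheta_{-k}=\vartheta+Z_k+o_P(m^{-1/2}),$$

where $Z_k$ is the linear term computed from batch $k$ alone. If $m\operatorname{Var}Z_k$ is bounded away from zero, Lyapunov's central limit theorem applies to these independent terms. The Student interval with five degrees of freedom, formed from $J_1,\dots,J_6$, is then asymptotically valid.

The proof rests on two lemmas. Call a word $k\in[K]^j$ with $j\ge2$ *proper* if $k_i\ne k_{i+1}$ for all $i$, where $k_{j+1}=k_1$.

**Lemma 3.5.** *For $K\ge4$, every $G_j$ is invertible, and the weights satisfy:*

*(i) summing $c_j$ over any one of its arguments gives $c_{j-1}$;*

*(ii) for $j\ge2$, $c_j$ vanishes on words that are not proper;*

*(iii) $\sum_k|c_j(k)|\le(\sqrt{8K}\,L_j)^j$, where $L_j=j+1$ if $K=4$ and $L_j=3$ if $K\ge5$.*

**Lemma 3.6.** *Assume [A1]–[A3]. Let $k\in[K]^j$ be proper, let $h\ge2(4j)^{31}$, and let $B_1,\dots,B_j$ be deterministic complex matrices. Then, with $C_\kappa$ depending only on $\kappa$,*

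$$\big\|\operatorname{tr}(E_{k_1}B_1\cdots E_{k_j}B_j)\big\|_{L^2}\le\Big(\frac{C_\kappa}{\sqrt h}\Big)^j\|B_j\|_{\rm F}\prod_{i<j}\big(\|B_i\|_{\rm F}+(4j)^{32}\|B_i\|\big).$$

They are proved in Appendices A and B.

*Proof of Theorem 3.1.*

*[Expansion].* Substitute $W_k=\Sigma+\Delta_k$ in $S_l$. Summing over the labels of the factors equal to $\Sigma$, by Lemma 3.5(i), gives

$$S_l=\sum_{j=0}^l\sum_{k\in[K]^j}c_j(k)\sum_{i_0+\dots+i_j=l-j}\Sigma^{i_0}\Delta_{k_1}\Sigma^{i_1}\cdots\Delta_{k_j}\Sigma^{i_j}.$$

Expanding $R$ at infinity shows that the innermost sum equals $\frac1{2\pi\mathrm i}\oint_{\partial D}z^lR\Delta_{k_1}R\cdots\Delta_{k_j}R\,dz$, and that this integral vanishes for $j>l$. Hence

$$\hat F=\sum_{j\ge0}T_j,\qquad T_j=\sum_{k\in[K]^j}\frac{c_j(k)}{2\pi\mathrm i}\oint_{\partial D}q(z)\,R\Delta_{k_1}R\cdots\Delta_{k_j}R\,dz, \tag{3.4}$$

and $T_j=0$ for $j>d$. On $\partial D$ we have $|q|\le C$ and $\|R\|\le1/\rho$.

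*[Orders zero and one].* Put $e=q-f$ and $\Delta=\Sigma_m-\Sigma$. Since $c_1=1/K$,

$$Y:=T_0+T_1-f(\Sigma)-\mathcal L=\frac1{2\pi\mathrm i}\oint_{\partial D}e(z)(R+R\Delta R)\,dz.$$

Independence and (3.2) with $\ell=4$ give

$$\|x^\top\Delta y\|_{L^2}\le4\kappa^2m^{-1/2}\,|\Sigma^{1/2}x|\,|\Sigma^{1/2}y|. \tag{3.5}$$

This proves the bound on $v^\top\mathcal Lw$. Together with (3.1), it also gives $\|v^\top Yw\|_{L^2}\le Cm^{-3}$.

For the trace, we have $\operatorname{tr}Y=\sum_i\big(e(\lambda_i)+e'(\lambda_i)u_i^\top\Delta u_i\big)$. Cauchy's estimate for $e(z)/z^2$ gives $|e'(x)|\le Cm^{-3}x$ on $\mathcal S$. Thus $\|\operatorname{tr}Y\|_{L^2}\le Cm^{-3}r\le Cm^{-2}$.

*[Higher orders: entries].* Let $2\le j\le d$ and $B=\Sigma R$. On $\partial D$ we have $\|B\|\le C$ and $\|B\|_{\rm F}\le C\sqrt r$. Moreover,

$$v^\top R\Delta_{k_1}R\cdots\Delta_{k_j}Rw=\operatorname{tr}(E_{k_1}B\cdots BE_{k_j}B_*),\qquad B_*=\Sigma^{1/2}Rwv^\top R\Sigma^{1/2},$$

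and $\|B_*\|_{\rm F}\le C$. By Lemma 3.5(ii), only proper words occur in $T_j$.

Since $r\ge1$, a large constant in (3.3) makes $m$ large. As $d\le C\log m$, we then have $h\ge2(4d)^{31}$. Lemmas 3.5(iii) and 3.6 yield

$$\|v^\top T_jw\|_{L^2}\le\alpha_j:=(C_1L_j)^jm^{-j/2}b_j^{\,j-1},\qquad b_j=\sqrt r+(4j)^{32}.$$

A large constant in (3.3) also ensures $C_1L_db_d\le\sqrt m/2$. This is where the factor $\log^2m$ is needed for $K=4$. It follows that

$$\sum_{j=2}^dj\alpha_j\le\sum_{j\ge2}j(C_1L_j)^2\,\frac{b_j}m\,2^{-(j-2)}\le\frac{C\sqrt r}m, \tag{3.6}$$

which proves (a).

*[Higher orders: trace].* The trace of the matrix product in (3.4) is $\operatorname{tr}(E_{k_1}B_1\cdots E_{k_j}B_j)$, with $B_i=\Sigma R$ for $i<j$ and $B_j=\Sigma R^2$. Let $P$ be the spectral projector of $\Sigma$ for $\mathcal S_1$. Write $B_i=B_iP+B_i(I_n-P)$, and split the product according to the first factor that contains $P$.

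There are $j$ terms containing a factor $B_iP$, whose Frobenius norm is at most $C\sqrt p$. Properness is invariant under rotation, so we may move that factor to the last position in Lemma 3.6. With $C_1$ chosen large enough, these terms contribute at most $j\sqrt p\,\alpha_j$.

In the remaining term every factor contains $I_n-P$. This term is holomorphic on the part of $D$ around $\mathcal S_1$, so only the contour around $\mathcal S_0$ contributes. There $|q|\le Cm^{-3}$, and the contribution is at most $Cm^{-3}\sqrt r\,\alpha_j$. Summing with (3.6) proves (b). ∎

*Proof of Corollary 3.2.* Here $f(\Sigma)=M_*$ and $\operatorname{tr}(f(\Sigma)+\mathcal L)=\operatorname{tr}(U_p^\top\Sigma_mU_p)$. Apply Theorem 3.1, (3.5) and $r\le m$. ∎

### 3.3 Main results on fewer batches

The first result applies to the offline SLRP solution and to every correction computed from $\Sigma_m$. Constants in its statement and proof are absolute.

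**Theorem 3.7.** *There is a constant $C$ with the following property. Let $n\ge2$ and $0<\sigma\le1$, and suppose that $\beta=n\sigma^2/m$ lies in $[Cm^{-1/2},1]$. For every estimator $T$ that depends on the data only through $\Sigma_m$, there is a centered law satisfying [A3] with $\kappa=2$ and*

$$\lambda_1\in[1,3],\qquad\lambda_2\le\tfrac12,\qquad r\le9+n\sigma^4/4,$$

*under which $\mathbb P(|T-\lambda_1|\ge\beta/4)\ge2/5$.*

The choice $\sigma=1$ gives the error $n/(4m)$. In particular, if $n/m$ is a small positive constant, no function of $\Sigma_m$ is uniformly consistent, while five batches give error $O(m^{-1/2})$. The choice $n=m^2$, $\sigma^2=1/m$ gives constant error even with $r\le10$.

*Proof.* Let $\varepsilon$ be uniform on $\{0,1\}$, let $y$ be a random sign, and let $g\sim\mathcal N(0,I_n)$, all independent. For a unit vector $u$ and $\tau>0$, consider

$$\text{I: }\ a=\varepsilon(\sqrt\tau\,yu+\sigma g),\qquad\qquad\text{II: }\ a=(1-\varepsilon)\sqrt\tau\,yu+\varepsilon\sigma g.$$

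Both models have covariance $\frac12(\tau uu^\top+\sigma^2I_n)$. Both satisfy [A3] with $\kappa=2$, because

$$\|v^\top a\|_{L^\ell}\le\sqrt\tau\,|v^\top u|+\sigma\sqrt\ell\,|v|\le2\sqrt\ell\,(v^\top\Sigma v)^{1/2}.$$

Draw $u$ uniformly from the sphere. Draw $\tau$ uniformly from $[2,2+\beta]$ in model I, and from $[2+2\beta,2+3\beta]$ in model II. The spectral conditions hold, and the two ranges of $\lambda_1$ are $\beta/2$ apart. It is enough to show that the two mixture laws of $\Sigma_m$ are within total variation $1/5$.

Let $N\sim\mathrm{Bin}(m,\frac12)$ count the samples with $\varepsilon=1$. Let $\mathcal W_J$ denote a sum of $J$ independent copies of $gg^\top$. In model II, $m\Sigma_m$ has the law of

$$(m-J)\,t\,vv^\top+\sigma^2\mathcal W_J,\qquad(J,t)=(N,\tau), \tag{3.7}$$

where $v$ is uniform on the sphere and independent of everything else.

In model I with $N\ge1$, the nonzero samples form a matrix $\sqrt\tau\,u\mathbf y^\top+\sigma\mathbf G$, where $\mathbf G$ is an $n\times N$ standard Gaussian matrix. Multiply on the right by an orthogonal matrix taking $\mathbf y^\top$ to $\sqrt Ne_1^\top$. This shows that $m\Sigma_m$ has the law of $xx^\top+\sigma^2\mathcal W_{N-1}$, where $x=\sqrt{N\tau}\,u+\sigma g$. Given $(N,\tau)$, the vector $x$ is rotation invariant. So (3.7) holds again, now with

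$$J=N-1,\qquad t=t(\tau)=\frac{N\tau+2\sigma\sqrt{N\tau}\,u^\top g+\sigma^2|g|^2}{m-N+1}.$$

It remains to compare the two laws of $(J,t)$. By Chebyshev's inequality, with probability at least $0.9$,

$$|N-m/2|=O(\sqrt m),\qquad|u^\top g|=O(1),\qquad\big||g|^2-n\big|=O(\sqrt n).$$

Condition on such values of $(N,u,g)$, which are independent of $\tau$. Since $\sigma^2\sqrt n\le\sqrt m$, uniformly in $\tau\in[2,2+\beta]$ we have

$$t(\tau)=\tau+2\beta+O(m^{-1/2}),\qquad t'(\tau)=1+O(m^{-1/2}).$$

The conditional law of $t$ is therefore within $O(1/(\beta\sqrt m))$ of the uniform law on $[2+2\beta,2+3\beta]$. The distance between the laws of $N-1$ and $N$ is $\max_i\mathbb P(N=i)\le m^{-1/2}$. The total is at most $0.1+O(1/(\beta\sqrt m))$, which is below $1/5$ for large $C$. ∎

The next result shows that no other choice of coefficients extends Algorithm 1 to three batches.

**Theorem 3.8.** *Fix $\gamma>0$ and let $n,h\to\infty$ with $n/h\to\gamma$.*

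*(a) Let $K\le3$, and let $Q$ be a fixed polynomial in $K$ noncommuting variables. There is a sequence of centered laws, satisfying [A3] with $\kappa=2$ and having spectrum in $[1,2]$, along which*

$$n^{-1}\,\mathbb E\operatorname{tr}Q(W_1,\dots,W_K)-n^{-1}\operatorname{tr}\Sigma^5$$

*has a nonzero limit.*

*(b) For fixed $K\ge4$, the polynomial $S_5$ makes this difference tend to zero along every sequence of laws with $\kappa$ and $\|\Sigma\|$ bounded.*

*Proof.* For (b), use (3.4) with $q(z)=z^5$. Then $T_0=\Sigma^5$ and $\mathbb ET_1=0$. Lemmas 3.5 and 3.6 give $\|\operatorname{tr}T_j\|_{L^2}=O(1)$ for $2\le j\le5$.

For (a), fix $\theta\in[1,2]^{6\times6}$. Divide the coordinates into six nearly equal groups, and give each sample an independent uniform type $x\in[6]$. Given its type, let the sample have independent centered Gaussian coordinates, with variance $\theta_{xy}$ in group $y$. This law satisfies the stated conditions.

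Expand $\operatorname{tr}(W_{k_1}\cdots W_{k_l})$ over closed walks that alternate between samples and coordinates. A walk has zero expectation unless every edge is used at least twice. The leading walks have $l+1$ vertices and traverse each edge of a tree twice. As in the moment proof of the Marchenko–Pastur law, their shapes correspond bijectively to the partitions $\pi\in NC(l)$ that record which samples coincide. Therefore

$$n^{-1}\,\mathbb E\operatorname{tr}(W_{k_1}\cdots W_{k_l})\longrightarrow\sum_{\pi\in NC(l)}\gamma^{\,l-|\pi|}\chi_\pi(k)\,H_\pi(\theta).$$

Here $H_\pi$ is the average of $\prod_{\rm edges}\theta_{xy}$ over all labellings of the tree by types and groups. It is homogeneous of degree $l$. For $l=5$, we also have $n^{-1}\operatorname{tr}\Sigma^5\to H_{\hat0}(\theta)$.

The set $NC(5)$ has ten rotation classes. Their trees are pairwise nonisomorphic as trees with sample and coordinate vertices, since their degree sequences differ. The ten polynomials $H_\pi$ are linearly independent. Indeed, the monomial from an injective labelling of one tree can arise from another tree with five edges only through an isomorphism.

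Let $N_\pi$ be the sum of $\chi_{\pi'}$ over the distinct rotations $\pi'$ of $\pi$. Let $c(k)$ be the coefficients of the words of length five in $Q$. If the limit in (a) vanished for every $\theta$, comparison of the terms of degree five would give

$$\langle c,1\rangle=1,\qquad\langle c,N_\pi\rangle=0\quad(\pi\ne\hat0).$$

This contradicts the following identity on $[3]^5$, in which each partition is named by its blocks of size at least two:

$$2N_{12}+N_{13}-2N_{12|34}-N_{14|23}-3N_{123}-2N_{124}+3N_{123|45}+6N_{1234}-18N_{12345}=2.$$

Up to rotation and renaming of letters, there are nine words to check. The table lists the values of the nine functions in the order in which they appear in the identity.

| Word | Values | Word | Values |
|---|---|---|---|
| aabbc | 2,0,1,0,0,0,0,0,0 | aaabb | 3,1,2,1,1,0,1,0,0 |
| abbac | 1,1,0,1,0,0,0,0,0 | aabab | 1,3,0,1,0,1,0,0,0 |
| ababc | 0,2,0,0,0,0,0,0,0 | aaaab | 3,3,1,1,2,2,0,1,0 |
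| aaabc | 2,1,0,0,1,0,0,0,0 | aaaaa | 5,5,5,5,5,5,5,5,1 |
| aabac | 1,2,0,0,0,1,0,0,0 | | |

Each word gives the value $2$. ∎

## 4 Concluding remarks

For sub-Gaussian data in high dimension, the pooled covariance can lose the information needed to estimate even a well-separated top eigenvalue. Given a spectral enclosure, five batch covariances restore the parametric rate at the optimal order of sample size. Four do so with an extra factor $\log^2m$.

The main open question is whether an arbitrary estimator can do the same with two or three batches. Theorem 3.8 excludes only fixed polynomials, and it concerns a spectral moment rather than a leading eigenvalue. We also do not know whether the logarithms are necessary for four batches. On the computational side, it would be useful to evaluate $S_l$ by a short recursion and to adapt to an unknown enclosure. We have not tested the method numerically.

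## Appendix A. Proof of Lemma 3.5

We first prove that

$$G_j\succeq(8L_j^2)^{-j}I. \tag{A.1}$$

The argument uses the classical passage to Temperley–Lieb diagrams [6] and the arc basis of Frenkel and Khovanov [9], keeping track of the sizes of coefficients.

Write $\delta=\sqrt K=\omega+\omega^{-1}$ with $0<\omega\le1$. Then $\omega=1$ for $K=4$, and $\omega<0.62$ for $K\ge5$. In both cases $1+\omega+\dots+\omega^j\le L_j$.

*[From partitions to loops].* Place $j$ points on a line. Draw each block of $\pi\in NC(j)$ as a star above the line, with disjoint stars. The boundary of a thin neighbourhood of the stars is a noncrossing perfect matching $\tilde\pi$ of $2j$ points, and it determines $\pi$.

Draw $\pi'$ in the same way below the line. The stars form a plane graph with $|\pi|+|\pi'|$ vertices, $j$ edges and $|\pi\vee\pi'|$ components. By Euler's formula, the number of closed loops formed by $\tilde\pi$ and $\tilde\pi'$ is

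$$\operatorname{loops}(\pi,\pi')=2|\pi\vee\pi'|-|\pi|-|\pi'|+j.$$

Let $e_+,e_-$ be an orthonormal basis of $\mathbb R^2$. Define $x_\pi\in(\mathbb R^2)^{\otimes2j}$ by placing the tensor

$$\cap\;=e_+\otimes e_-+\omega\,e_-\otimes e_+$$

on the left and right ends of each arc of $\tilde\pi$.

In $\langle x_\pi,x_{\pi'}\rangle$, a loop with $2l$ arcs admits two assignments of signs, one for each orientation. Read $+$ as an upward crossing of the line. Then the arcs of weight $\omega$ are the counterclockwise half-turns. A simple closed curve has total turning $\pm2\pi$, so there are $l+1$ or $l-1$ of these. The loop contributes $\omega^{l+1}+\omega^{l-1}=\omega^l\delta$. Hence $\langle x_\pi,x_{\pi'}\rangle=\omega^j\delta^{\operatorname{loops}(\pi,\pi')}$, and

$$G_j(\pi,\pi')=(1+\omega^2)^{-j}\big\langle\delta^{|\pi|}x_\pi,\ \delta^{|\pi'|}x_{\pi'}\big\rangle. \tag{A.2}$$

*[A basis with controlled coefficients].* A *pattern* on $N$ points is a noncrossing partial matching with no unmatched point under an arc, whose unmatched points are labelled $-\cdots-+\cdots+$ from left to right. It represents the tensor with $\cap$ on its arcs and $e_\pm$ on its unmatched points.

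Writing $+$ and $-$ at the left and right ends of each arc gives a bijection from patterns to sign words. Its inverse is bracket matching. Thus there are $2^N$ patterns.

Identify sign words with the standard basis tensors. We expand a word in patterns, one letter at a time. Appending $+$ to a pattern gives a pattern. To append $-$ to a pattern with $l$ unmatched plus signs, apply the following identity to those $l$ points and the new point:

$$(+)^l(-)=\sum_{i=0}^{l-1}(-\omega)^i\,(+)^{l-1-i}\,{\cap}\,(+)^i\;+\;(-\omega)^l\,(-)(+)^l.$$

It follows by iterating $(+)(-)=\cap-\omega\,(-)(+)$. Every resulting term is a pattern, since a new arc joins consecutive unmatched points.

The patterns therefore span, and by counting they form a basis. For a word with $j$ signs of each kind, the identity is used $j$ times, always with $l\le j$. So the coefficients in its expansion have absolute sum at most $L_j^j$.

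Now let $x=\sum_\pi\alpha_\pi\delta^{|\pi|}x_\pi$. The $x_\pi$ are distinct patterns, and $x$ is a combination of words with $j$ signs of each kind. Uniqueness of the expansion gives

$$|\alpha|\le\sum_\pi|\alpha_\pi|\,\delta^{|\pi|}\le L_j^j\|x\|_1\le(2L_j)^j|x|,$$

where $\|x\|_1$ is taken in the word basis. By (A.2), $\alpha^\top G_j\alpha\ge2^{-j}|x|^2$. This proves (A.1).

*[Properties of the weights].* We have $\langle c_j,c_j\rangle=G_j^{-1}(\hat0,\hat0)\le(8L_j^2)^j$. The Cauchy–Schwarz inequality over the $K^j$ words gives (iii).

Summation over the $i$th argument sends $\chi_\pi$ to a multiple of the function obtained by deleting point $i$ from $\pi$. Hence it maps $\mathcal V_j$ into $\mathcal V_{j-1}$. Its adjoint inserts a singleton, which preserves noncrossing partitions and produces $\hat0$ only from $\hat0$. The image of $c_j$ thus satisfies (2.2), and it equals $c_{j-1}$. This proves (i).

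Restriction to $k_i=k_{i+1}$ fuses two cyclically adjacent points and their blocks, so it also maps $\mathcal V_j$ into $\mathcal V_{j-1}$. Its adjoint doubles a point within its block, which gives a noncrossing partition different from $\hat0$. By (2.2), the restriction of $c_j$ is orthogonal to $\mathcal V_{j-1}$. It is therefore zero, proving (ii). ∎

## Appendix B. Proof of Lemma 3.6

We use Finner's inequality [8]. Let each $F_e$ be a function of a subset $I_e$ of a family of independent variables. If the exponents $\ell_e\ge1$ satisfy $\sum_{e:\,x\in I_e}1/\ell_e\le1$ for every variable $x$, then

$$\mathbb E\prod_e|F_e|\le\prod_e\|F_e\|_{L^{\ell_e}}.$$

By homogeneity, assume that $\|B_i\|_{\rm F}\le1$ for all $i$ and that $\|B_i\|\le\eta:=(4j)^{-32}$ for $i<j$. Let $Z$ be the trace in the lemma. We must show that $\mathbb E|Z|^2\le(C_\kappa^2/h)^j$.

*[Expansion into graphs].* The product $Z\bar Z$ has $2j$ *positions*, occupied by the matrices $E_k$ and arranged on two cycles. Consecutive positions are joined by $2j$ *links*, carrying the matrices $B_i$ or $\bar B_i$.

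Expand each $E_k$ over its samples, and let $\pi$ be the partition of positions by equal samples. A term with a singleton block has mean zero. We may therefore assume that there are no singletons, so $|\pi|=j-t$ with $t\ge0$. At most $h^{j-t}$ choices of samples give $\pi$. Thus

$$\mathbb E|Z|^2\le h^{-j}\sum_\pi h^{-t}|w(\pi)|, \tag{B.1}$$

where $w(\pi)$ is the expectation obtained by assigning an independent copy of $\xi\xi^\top-\Pi$ to each block.

The blocks and links form a multigraph. It has no loops, because the word is proper. Call a block *large* if its size is at least three. The numbers $(\text{size}-2)$ sum to $2t$, so the large blocks contain at most $6t$ positions and meet at most $12t$ links. Every other block has degree four. Let $s$ be the number of links that have no parallel link.

*[Counting the partitions].* We encode $\pi$ in the manner of [10]. Read the positions of the first cycle in order, and then those of the second. Each position falls into one of three cases.

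1. It opens a new block.
2. It is entered from a block of size two, and belongs to a block already joined to that one by a link read earlier. There are at most three choices.
3. It belongs to an earlier block in any other way. There are at most $j$ choices.

At most $j+s/2$ pairs of blocks are adjacent. At least $j-t-2$ of these pairs are first traversed when a new block is opened. So at most $s/2+t+2$ steps traverse a new pair and end in an old block. Case 3 can also occur after a position in a large block, or at the start of the second cycle. In all, it occurs at most $s/2+7t+3$ times.

Recording the case, and the choice in case 2, takes one of five symbols per position. The number of partitions with given $(s,t)$ is therefore at most

$$25^j\,j^{\,s/2+7t+3}. \tag{B.2}$$

*[Bounding one term].* At each position, write $\Pi=\mathbb E[\xi'\xi'^\top]$ with a fresh copy $\xi'$. Then $w(\pi)$ is a signed sum of $4^j$ expectations

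$$\mathbb E\prod_{\text{links }xy}\xi_x^\top B_{xy}\,\xi_y. \tag{B.3}$$

Each is taken on a graph obtained by detaching some positions from their blocks as new vertices.

In the original graph, call a link a *candidate* if it has no parallel link, joins two blocks of size two, and is not the $j$th link of its cycle. There are at least $s-12t-2$ candidates.

Select candidates greedily. After each selection, discard every candidate that touches one of its endpoints or a neighbour of an endpoint. This involves at most eight vertices, and hence at most 32 candidates. The selected set $M$ satisfies

$$|M|\ge(s-12t-2)/32.$$

The endpoints of the links in $M$ are distinct and have degree at most four. The only links between these endpoints are those in $M$. These properties persist when positions are detached.

In (B.3), condition on all vertices other than the endpoints of $M$. The conditional expectation factorizes over $M$. Each factor has the form

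$$\mathbb E[\phi(\xi)\xi]^\top B\;\mathbb E[\psi(\xi)\xi],\qquad\|B\|\le\eta,$$

where $\phi$ and $\psi$ are products of at most three linear forms. Since $\Pi\preceq I_n$, its modulus is at most $\eta\|\phi\|_{L^2}\|\psi\|_{L^2}$. By Hölder's inequality and (3.2), each linear form contributes at most $\kappa\sqrt6\,|B'\xi_z|$. Here $z$ is a conditioned vertex, and $B'$ is a link matrix or its transpose.

What remains is $\eta^{|M|}$ times the expectation of a product with one factor per link outside $M$. That factor is either $|\xi_x^\top B_{xy}\xi_y|$ or $\kappa\sqrt6\,|B'\xi_z|$. Apply Finner's inequality with $\ell_e=4j$ for links meeting a large block and $\ell_e=4$ for the others. The degree bounds make these exponents admissible. By (3.2), each norm is at most $2\kappa^2\ell_e$. Consequently,

$$|w(\pi)|\le4^j(8\kappa^2)^{2j}\,j^{12t}\,(4j)^{-(s-12t-2)}. \tag{B.4}$$

*[Summation].* Substituting (B.2) and (B.4) into (B.1) gives

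$$\mathbb E|Z|^2\le\Big(\frac{6400\,\kappa^4}h\Big)^j(4j)^5\sum_{s\ge0}4^{-s}\sum_{t\ge0}\Big(\frac{(4j)^{31}}h\Big)^t.$$

Both series are at most $2$, and $4(4j)^5$ is bounded by the $j$th power of an absolute constant. This proves the lemma. ∎
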